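# Monotone Gradient Methods on Nonsmooth Semialgebraic Functions and Their Convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shi, Kendricks, Xu and Tang widened the Armijo test so that a short step $s$ need only reduce the objective by a multiple of $\|s\|^2$. We study how far such a test can be widened for locally Lipschitz semialgebraic functions, which need not be smooth or convex. We prove that every bounded sequence of steps along negative Clarke subgradients converges, provided that each step reduces the objective by a fixed multiple of $\|s\|^p$ with $1<p<3$. No other condition on the step sizes is needed. The exponent is sharp: for $p=3$ there is a bounded gradient sequence in $\mathbb R^3$ that does not converge. If a matching upper test of Goldstein type is added, the limit is Clarke stationary. This gives a monotone gradient method with a finite randomized line search. From a random starting point with a bounded level set, it almost surely stops at or converges to a stationary point. The rates are expressed through the sum of the step sizes, not the number of iterations.

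**Keywords:** Nonsmooth Minimization; Line Search Method; Semialgebraic Function; Convergence of Iterates; Sufficient Decrease

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz. Let $\partial f$ be the Clarke subdifferential, and call $x$ *stationary* if $0\in\partial f(x)$. The gradient method is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k\in\partial f(x_k),\quad \alpha_k\ge0. \tag{2}$$

We write $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$.

The Armijo, Goldstein and Wolfe rules all contain the test

$$f_k-f_{k+1}\ge\sigma\alpha_k\|g_k\|^2. \tag{3}$$

For analytic $f$, a bounded sequence satisfying (2) and (3) converges [2]. If $f$ has kinks, the limit may be nonstationary, even when $f$ is differentiable at every iterate [3,4]. The usual remedies either change the direction, as in bundle methods and gradient sampling [3,5], or give up descent, as in the subgradient method [6].

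Shi, Kendricks, Xu and Tang [1] asked whether the set of acceptable steps can be made wider. Along the negative gradient, their test is the case $p=2$ of

$$f_k-f_{k+1}\ge\sigma\min\left\{\tfrac12\|s_k\|^p,\ \|g_k\|\,\|s_k\|\right\}. \tag{4}$$

They analyzed it for functions with a uniformly continuous gradient. We remove differentiability and determine which exponents in (4) force the iterates to converge. For locally Lipschitz semialgebraic $f$, the results are as follows.

* If $1<p<3$, every bounded sequence satisfying (2) and (4) converges (Theorem 3.2). This includes the test of [1].
* If, in addition, the decrease passes a matching upper test, the limit is stationary (Theorem 3.3). Such steps can be found by bisection when the iterates are points of differentiability, which randomization ensures (Lemma 2.1).
* If $p\ge3$, test (4) does not imply convergence (Theorem 5.1).

The standard convergence theory for semialgebraic functions [7] combines sufficient decrease with a relative error condition $\operatorname{dist}(0,\partial f(x_{k+1}))\le b\|s_k\|$, and concludes that the path has finite length. That condition fails when explicit steps cross a kink, because the steps shrink while the gradients do not. Finite length fails too (Example 5.2).

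For the subgradient method with diminishing steps, Davis et al. [6] proved stationarity of the cluster points of bounded sequences. The closest result to ours is by Lai and Song [8]. They bound the diameter of subgradient sequences by means of Lipschitz stratifications, and deduce convergence of bounded sequences with step sizes of order $1/k$. Their sequences need not be monotone, whereas ours have arbitrary step sizes, so neither result contains the other. Riis et al. [9] use a decrease proportional to $\|s_k\|^2$ along a dense set of directions and obtain a connected set of stationary cluster points. Line searches along subgradients have also been analyzed for the special class of upper-$C^2$ functions [10].

Our proof replaces length by $q$-variation with $q<2$. It tests the steps against Lipschitz vector fields adapted to $f$, an idea from the theory of Lipschitz stratifications [11]. We construct the fields from the finiteness principle of Fefferman and Shvartsman [12], and estimate the resulting sums by Young's method [13]. We also use the fact that only a bounded range of scales is exceptional at each point, as in quantitative stratification [14].

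Section 2 states the rules. Section 3 proves convergence, and Section 4 gives rates. Section 5 contains the examples.

## 2. Modified Line Search Rules

We use two assumptions.

**(H1).** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and semialgebraic.

**(H2).** The level set $\{x: f(x)\le f(x_0)\}$ is bounded.

Assumption (H1) covers all functions built from polynomials by sums, products, maxima and minima. For $p>1$, put

$$\psi_k(\alpha)=\min\left\{\tfrac12(\alpha\|g_k\|)^p,\ \alpha\|g_k\|^2\right\}.$$

Then (4) reads $f_k-f_{k+1}\ge\sigma\psi_k(\alpha_k)$. It is implied by (3), and also by $f_k-f_{k+1}\ge\sigma\|s_k\|^p$. Since (4) allows arbitrarily short steps, stationarity requires a second test.

**Two-Sided Rule.** Fix $\sigma\in(0,\frac12)$. Choose $\alpha_k>0$ such that

$$\sigma\psi_k(\alpha_k)\le f_k-f(x_k-\alpha_kg_k)\le(1-\sigma)\psi_k(\alpha_k). \tag{5}$$

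The modified Goldstein rule of [1] keeps the classical upper bound $(1-\sigma)\alpha_k\|g_k\|^2$. In (5), both bounds use $\psi_k$.

**Algorithm (TG).**

Step 0. Choose $p\in(1,3)$ and $\sigma\in(0,\frac12)$. Draw $x_0$ from a distribution with a density, and set $k=0$.

Step 1. Compute $g_k=\nabla f(x_k)$, and stop if $g_k=0$. Otherwise set $l=0$ and $h=\infty$.

Step 2. If $h=\infty$, draw $\alpha$ uniformly from $[2l+1,2l+2]$. Otherwise draw it uniformly from the middle third of $[l,h]$. Compute
$$R(\alpha)=\frac{f_k-f(x_k-\alpha g_k)}{\psi_k(\alpha)}.$$

Step 3. If $R(\alpha)>1-\sigma$, set $l=\alpha$ and go to Step 2. If $R(\alpha)<\sigma$, set $h=\alpha$ and go to Step 2.

Step 4. Set $\alpha_k=\alpha$ and $x_{k+1}=x_k-\alpha_kg_k$. Increase $k$ and go to Step 1.

**Lemma 2.1** *Assume that (H1) holds and that (H2) holds almost surely. Then, almost surely, $f$ is $C^2$ near every iterate of Algorithm (TG), and every line search ends after finitely many trials.*

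**Proof.** By cell decomposition [15], $f$ is $C^2$ on an open set $O$ whose complement is null. Suppose that $x_k\in O$ and $g_k\ne0$. The function $R$ is continuous on $(0,\infty)$. It tends to $+\infty$ at $0$ because $p>1$, and it is negative for large $\alpha$ by (H2).

If the search did not end, $h$ would become finite and the brackets would shrink to a point $\alpha^*$. Since $R(h)<\sigma$, we would have $\alpha^*>0$. Continuity would then give $1-\sigma\le R(\alpha^*)\le\sigma$, which is impossible.

It remains to show that every $x_k$ has an absolutely continuous law, on the event that it is generated. Suppose this holds for $x_k$. The step $\alpha_k$ is one of countably many trial values, each with a conditional density. Hence $(x_k,\alpha_k)$ has an absolutely continuous law.

For each $x\in O$, the matrix $I-\alpha\nabla^2f(x)$ is singular for at most $n$ values of $\alpha$. So $(x,\alpha)\mapsto(x-\alpha\nabla f(x),\alpha)$ is a local diffeomorphism off a null set, and preimages of null sets are null. The claim follows for $x_{k+1}$. ∎

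## 3. Global Convergence

Assume (H1) throughout this section. We use the following known facts.

**(F1)** [15]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In particular, so is the graph of $\partial f$. A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family, subsets of $\mathbb R$ have a bounded number of components, and functions of one variable have a bounded number of monotone $C^1$ pieces. A semialgebraic function that tends to $0$ as $t\downarrow0$ is $O(t^\beta)$ for some $\beta>0$.

**(F2)** [6, Theorem 5.8]. If $y$ is an absolutely continuous curve, then for almost every $r$,
$$(f\circ y)'(r)=\langle g,y'(r)\rangle\quad\text{for all }g\in\partial f(y(r)).$$

**(F3)** [16]. For fixed $\bar x$, we have $f(y)-f(\bar x)-\langle g,y-\bar x\rangle=o(\|y-\bar x\|)$ as $y\to\bar x$, uniformly over $g\in\partial f(y)$.

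**(F4)** [12, Theorem 1.1]. Put $N=2^n$. Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $N$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $\gamma\lambda$-Lipschitz selection, where $\gamma\ge1$ depends only on $n$.

The *logarithmic measure* of $A\subset(0,\infty)$ is $|A|_{\log}=\int_A dr/r$.

**Lemma 3.1** *Let $h(a,r)$ be a real semialgebraic function on a semialgebraic set $E\subset\mathbb R^m\times(0,\infty)$. Let $h_a=h(a,\cdot)$, with domain $E_a$. There is $M\ge1$ with the following property. For every $a$ and every $\eta\in(0,1)$, at all $r\in E_a$ outside a set of logarithmic measure at most $M/\eta$, the function $h_a$ is $C^1$ near $r$ and*

$$|rh_a'(r)|\le M|h_a(r)|,\qquad |rh_a'(r)|\le\eta\sup|h_a|. \tag{6}$$

**Proof.** Apart from finitely many points, $E_a$ consists of at most $m_1$ open intervals on which $h_a$ is monotone and $C^1$. Here $m_1$ does not depend on $a$. Thus
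$$\int_{E_a}|rh_a'(r)|\,\frac{dr}r\le2m_1\sup|h_a|,$$
and the second inequality in (6) fails on a set of logarithmic measure at most $2m_1/\eta$.

For the first inequality, take a finite list of polynomials describing the graph of $h$, and let $d$ be the sum of their degrees. The graph of $h_a$ has empty interior. So each of its points is a zero of one of these polynomials that does not vanish identically for this value of $a$. Taking the product of those polynomials, we obtain $P_a\ne0$, of degree at most $d$, with $P_a(r,h_a(r))=0$.

Apart from finitely many points, the set where $|rh_a'|>(d+1)|h_a|$ consists of at most $m_2$ open intervals, with $m_2$ independent of $a$. We may take $h_a\neq0$ on each interval, with $rh_a'/h_a$ continuous and of constant sign.

Fix one of these intervals. The polynomial $P_a$ has at most $D=(d+1)^2$ nonzero monomials $c_{ij}r^ih_a^j$, and they sum to zero. Hence, at each $r$, the ratio of the two largest absolute values lies in $[1,D]$. For a fixed ordered pair of distinct monomials, the derivative of the logarithm of this ratio with respect to $\log r$ is
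$$(i-i')+(j-j')\,\frac{rh_a'}{h_a}.$$
This has constant sign and absolute value at least $1$. The ratio therefore lies in $[1,D]$ on a set of logarithmic measure at most $\log D$.

So the interval has logarithmic measure at most $D^2\log D$. Take $M=d+1+2m_1+m_2D^2\log D$. ∎

The next two lemmas construct the vector fields. In both proofs, we select a curve of finite obstructions and use its velocity to remove the obstruction.

Fix a closed ball $K$ and put
$$S_t=\{x\in K:\ t\le f(x)\le2t\}.$$

**Lemma 3.2** *There are $t_0,\beta\in(0,1)$ and $C_1>0$ such that, for every $t\in(0,t_0]$, some $C_1$-Lipschitz map $W:S_t\to\mathbb R^n$ satisfies*

$$\|W(y)\|\le t^\beta,\qquad \langle g,W(y)\rangle\ge t\qquad (y\in S_t,\ g\in\partial f(y)). \tag{7}$$

*In particular, $\|g\|\ge t^{1-\beta}$ for all such $g$.*

**Proof.** Call $t>0$ *bad for $(\lambda,\epsilon)$* if there are $y_1,\dots,y_N\in S_t$ for which no vectors $v_1,\dots,v_N$ satisfy

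$$\|v_i\|\le\epsilon,\qquad \|v_i-v_j\|\le\lambda\|y_i-y_j\|,\qquad \langle g,v_i\rangle\ge t\ \ \text{for all }g\in\partial f(y_i). \tag{8}$$

By (F1), we can choose such points as semialgebraic functions of $(\lambda,\epsilon,t)$ on the bad set. Apply Lemma 3.1, with parameter $a=(\lambda,\epsilon)$, to the coordinates of $y_i$, the coordinates of $y_i-y_j$, and the functions $h_i=f(y_i)/t\in[1,2]$. Let $M$ be a common constant. It does not depend on $\lambda$ or $\epsilon$.

Now fix $\lambda=2M$ and $\epsilon>0$. Choose $\eta\in(0,\frac14]$ with $2\sqrt n\,\eta\max_{y\in K}\|y\|\le\epsilon$. Suppose that the bad set has infinite logarithmic measure. Then it contains a point $t$ at which (6) holds for all these functions and (F2) holds for all the curves $y_i$.

Put $v_i=2ty_i'(t)$. The first two conditions in (8) follow from (6). For $g\in\partial f(y_i)$,
$$\langle g,v_i\rangle=2t(h_i+th_i')\ge2t(1-2\eta)\ge t.$$
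This contradicts the choice of the $y_i$.

Thus the bad set has finite logarithmic measure. Being semialgebraic, it misses some interval $(0,t_\epsilon)$. Consequently, the semialgebraic function
$$\mu(t)=\inf\{\epsilon>0:\ t\text{ is not bad for }(2M,\epsilon)\}$$
tends to $0$ as $t\downarrow0$. By (F1), there is $\beta\in(0,1)$ with $\mu(t)<t^\beta$ for small $t$. Apply (F4) to the compact convex sets defined by (7). This gives $W$, with $C_1=2\gamma M$. ∎

The second field gives an approximate form of Euler's identity for homogeneous functions, valid around every point at most scales.

**Lemma 3.3** *There is $C_2>0$ with the following property. For each $\eta\in(0,1)$, there are $L<\infty$ and measurable sets $B(x)\subset(0,\infty)$ with $|B(x)|_{\log}\le L$ for all $x\in\mathbb R^n$. If $r\notin B(x)$, some $C_2$-Lipschitz map $U$ on $\{y:\|y-x\|\le r\}$ satisfies*

$$\|U(y)-(y-x)\|\le\eta r,\qquad |\langle g,U(y)\rangle|\le C_2|f(y)-f(x)|\quad(g\in\partial f(y)). \tag{9}$$

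**Proof.** Call $r>0$ *bad for $(\lambda,\eta,x)$* if there are $y_1,\dots,y_N$ with $\|y_i-x\|\le r$ for which no vectors $v_i$ satisfy

$$\begin{gathered}\|v_i-(y_i-x)\|\le\eta r,\qquad \|v_i-v_j\|\le\lambda\|y_i-y_j\|,\\ |\langle g,v_i\rangle|\le\lambda|f(y_i)-f(x)|\quad\text{for all }g\in\partial f(y_i).\end{gathered} \tag{10}$$

Choose such points semialgebraically in $(\lambda,\eta,x,r)$. Apply Lemma 3.1, with parameter $a=(\lambda,\eta,x)$, to the coordinates of $(y_i-x)/r$, the coordinates of $y_i-y_j$, and the functions $f(y_i)-f(x)$. Let $M$ be a common constant, and let $B(x)$ be the set of $r$ that are bad for $(M,\eta,x)$.

Suppose that at some $r\in B(x)$, (F2) holds for all the curves $y_i$ and (6) holds for all these functions, with $\eta/\sqrt n$ in place of $\eta$. Put $v_i=ry_i'(r)$. We have
$$v_i-(y_i-x)=r\cdot r\frac{d}{dr}\left(\frac{y_i-x}{r}\right),$$
and the coordinates of $(y_i-x)/r$ are bounded by $1$. So the second inequality in (6) gives the first condition in (10). The first inequality in (6), together with (F2), gives the other two conditions with $\lambda=M$. This is a contradiction.

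Hence, up to a null set, $B(x)$ is covered by the exceptional sets from Lemma 3.1. Their total logarithmic measure is bounded independently of $x$. For $r\notin B(x)$, (F4) gives $U$ with $C_2=\gamma M$, which does not depend on $\eta$. ∎

Fix $q\in(1,2)$ and put $\kappa=q/2$. For an integer interval $I=[a,b]$, the *$q$-variation* of the iterates is

$$V(I)=\max_{a=k_0<\dots<k_m=b}\Big(\sum_{j=1}^m\|x_{k_j}-x_{k_{j-1}}\|^q\Big)^{1/q}.$$

It increases with $I$, and it is at least the diameter $\delta(I)$ of $\{x_k:k\in I\}$. The following estimate is Young's [13]. We include its proof.

**Lemma 3.4** *Let $Y$ be $\Lambda$-Lipschitz on $\{x_a,\dots,x_b\}$, with $\|Y\|\le\omega$. Then, with $V=V([a,b])$ and a constant $c_q$ depending only on $q$,*

$$\Big|\sum_{k=a}^{b-1}\langle Y(x_k),s_k\rangle\Big|\le\omega V+c_q\Lambda^\kappa\omega^{1-\kappa}V^{1+\kappa}. \tag{11}$$

**Proof.** For a partition with $m\ge2$ pieces, consider the sum $\sum_j\langle Y(x_{k_{j-1}}),x_{k_j}-x_{k_{j-1}}\rangle$. Put $d_j=\|x_{k_j}-x_{k_{j-1}}\|$. Some interior index $j$ satisfies $d_j^q+d_{j+1}^q\le2V^q/(m-1)$. Deleting $k_j$ changes the sum by at most
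$$\min\{2\omega,\Lambda d_j\}\,d_{j+1}\le(2\omega)^{1-\kappa}\Lambda^\kappa\left(\frac{2V^q}{m-1}\right)^{(1+\kappa)/q}.$$
Since $(1+\kappa)/q>1$, these bounds are summable over $m$. Delete points until one piece remains. Its contribution is at most $\omega V$ in absolute value. ∎

We can now prove the main inequality. It requires only that the function values do not increase.

**Theorem 3.1** *Assume (H1), and let $K,t_0,\beta$ be as in Lemma 3.2. For each $q\in(1,2)$ there is $C_3$ with the following property. If $0<t\le t_0$, and $x_a,\dots,x_b\in S_t$ satisfy (2) with $f_a\ge\dots\ge f_b$, then*

$$V([a,b])^q\le C_3\,\Omega([a,b]),\qquad \Omega([a,b]):=\sum_{k=a}^{b-1}\|s_k\|^q+\big(t^{\beta-1}(f_a-f_b)\big)^q. \tag{12}$$

**Proof.** Since $q>1$ and the values do not increase, the sum of $\Omega$ over the pieces of a partition of an interval $I$ is at most $\Omega(I)$. Also, $\Omega$ increases with $I$.

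Let $\eta\in(0,\frac14]$ be a small constant, to be fixed below in terms of $C_1$, $C_2$ and $q$. Take $B(x)$ and $L$ from Lemma 3.3, and define
$$m(I)=\max_{k\in I}\big|B(x_k)\cap(0,2\delta(I)]\big|_{\log}\in[0,L].$$
This quantity also increases with $I$. We claim that every integer interval $I\subset[a,b]$ satisfies

$$\delta(I)^q\le\eta^{-q}e^{2qm(I)}\,\Omega(I). \tag{13}$$

Summing (13) over a partition gives (12), with $C_3=\eta^{-q}e^{2qL}$.

We prove (13) by induction on the number of steps in $I$. Write $\delta=\delta(I)$. If $\Omega(I)\ge(\eta\delta)^q$, there is nothing to prove, and this covers intervals with at most one step. So assume that

$$\Omega(I)<(\eta\delta)^q. \tag{14}$$

*Case 1: $V(I)>\delta$.* A maximizing partition then has at least two pieces $I_j$, all shorter than $I$. By induction,
$$\delta^q<\sum_j\delta(I_j)^q\le\eta^{-q}e^{2qm(I)}\sum_j\Omega(I_j)\le\eta^{-q}e^{2qm(I)}\Omega(I).$$

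*Case 2: $V(I)=\delta$.* We first show that

$$(\delta,2\delta]\subset B(x_k)\qquad\text{for every }k\in I. \tag{15}$$

Suppose instead that some $k\in I$ and $r\in(\delta,2\delta]$ have $r\notin B(x_k)$. Let $U$ be the field of Lemma 3.3 with center $x_k$ and radius $r$. It is defined at every iterate with index in $I$.

Choose $l\in I$ with $\|x_l-x_k\|\ge\delta/2$, and let $\varepsilon=\operatorname{sign}(l-k)$. Let $\Delta$ be the total decrease of $f$ over $I$. Then $\Delta\le t$, and (14) gives $t^{\beta-1}\Delta\le\eta\delta$. On the iterates with index in $I$, define
$$X=\varepsilon U+\frac{C_2\Delta}{t}\,W,\qquad Y(y)=X(y)-\varepsilon(y-x_k).$$
By (7) and (9), $\langle g_j,X(x_j)\rangle\ge-C_2\Delta+C_2\Delta=0$. Hence, for every step in $I$,

$$\langle X(x_j),s_j\rangle\le0. \tag{16}$$

Moreover, $\|Y\|\le(2+C_2)\eta\delta$, and $Y$ is Lipschitz with constant $1+C_2+C_1C_2$.

Sum (16) over the steps between the indices $k$ and $l$, using
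$$2\langle x_j-x_k,s_j\rangle=\|x_{j+1}-x_k\|^2-\|x_j-x_k\|^2-\|s_j\|^2.$$
We obtain
$$\tfrac12\|x_l-x_k\|^2\le\tfrac12\sum_j\|s_j\|^2+\Big|\sum_j\langle Y(x_j),s_j\rangle\Big|.$$
By (14), $\sum_j\|s_j\|^2\le(\sum_j\|s_j\|^q)^{2/q}\le\eta^2\delta^2$. By Lemma 3.4 and $V(I)=\delta$, the last term is at most $c\,\eta^{1-\kappa}\delta^2$, where $c$ depends only on $C_1$, $C_2$ and $q$. Therefore
$$\tfrac18\le\tfrac12\eta^2+c\,\eta^{1-\kappa}.$$
Fix $\eta$ so small that this is false. Then (15) holds.

By (14), each step in $I$ is shorter than $\delta/4$. So some initial segment $J$ of $I$ has $\delta/4\le\delta(J)\le\delta/2$, and it is shorter than $I$. By (15), $m(J)\le m(I)-\log2$. The induction hypothesis gives
$$\delta^q\le4^q\delta(J)^q\le4^q\eta^{-q}e^{2q(m(I)-\log2)}\Omega(J)\le\eta^{-q}e^{2qm(I)}\Omega(I).$$
This proves (13). ∎

**Theorem 3.2** *Assume (H1), and let $1<p<3$ and $\sigma>0$. Then every bounded sequence satisfying (2) and (4) converges.*

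**Proof.** Let $K$ be a closed ball containing the sequence, and let $G$ bound the subgradients on $K$. The values $f_k$ decrease to a finite limit. After subtracting a constant from $f$, we may assume that the limit is $0$. If some $f_k=0$, then (4) forces all later steps to vanish. So assume that $f_k>0$ for all $k$.

Take $t_0$ and $\beta$ from Lemma 3.2. Since $1<p<3$, we can choose $q$ with
$$\frac{p+1}2<q<\min\{p,2\}.$$
Put $\kappa=q/2$ and
$$\nu=\min\left\{\frac{\beta(1-\kappa)}q,\ \frac{2q-1-p}{q(q-1)},\ \frac1p\right\}\in(0,1).$$
Below, $C$ denotes constants that do not depend on $t$ or on the indices.

Let $t\le t_0$ and $x_k\in S_t$. Since $\|g_k\|\ge t^{1-\beta}$, test (4) implies at least one of

$$\text{(a)}\quad\|s_k\|^p\le\frac2\sigma(f_k-f_{k+1}),\qquad\qquad\text{(b)}\quad\|s_k\|\le\frac{t^{\beta-1}}\sigma(f_k-f_{k+1}).$$

As $f_k-f_{k+1}\le2t$, it follows that

$$\|s_k\|\le Ct^\nu. \tag{17}$$

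Now let $x_a,\dots,x_b\in S_t$, and suppose for the moment that $V=V([a,b])\le1$. By (7) and Lemma 3.4,

$$t\sum_{k=a}^{b-1}\alpha_k\le-\sum_{k=a}^{b-1}\langle W(x_k),s_k\rangle\le Ct^{\beta(1-\kappa)}. \tag{18}$$

Put $\tau=t^{1/(q-1)}$, and split $\sum_{k=a}^{b-1}\|s_k\|^q$ into three parts.

* By (18), the steps of length at most $\tau$ contribute at most $\tau^{q-1}G\sum\alpha_k\le Ct^{\beta(1-\kappa)}$.
* The longer steps of type (a) contribute at most $\tau^{q-p}\,2t/\sigma=Ct^{(2q-1-p)/(q-1)}$.
* The remaining steps are of type (b), and contribute at most $(t^\beta/\sigma)^q$.

The second term of $\Omega([a,b])$ is at most $t^{\beta q}$. Theorem 3.1 therefore gives

$$V([a,b])\le1\quad\Longrightarrow\quad V([a,b])\le Ct^\nu. \tag{19}$$

By Minkowski's inequality, $V([a,j+1])\le V([a,j])+\|s_j\|$. For small $t$, the bounds $Ct^\nu$ in (17) and (19) are both at most $\frac12$. Induction on $j$ then shows that $V([a,j])\le\frac12$ for all $j\le b$. Thus, for small $t$, the estimate (18) and the conclusion of (19) hold without the temporary assumption.

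Finally, put $t_j=2^{-j}t_0$ and $I_j=\{k:t_j<f_k\le2t_j\}$. These are consecutive finite intervals, possibly empty, and they cover all large $k$. For large $j$, (17) and (19) show that the diameter of the iterates in $I_j$, plus the length of the step leaving $I_j$, is at most $Ct_j^\nu$. Hence, for large $j$, $k\in I_j$ and $l\ge k$,

$$\|x_l-x_k\|\le C\sum_{i\ge j}t_i^\nu\le Cf_k^\nu. \tag{20}$$

So $\{x_k\}$ is a Cauchy sequence. ∎

**Remark.** The proof uses only that $\partial f$ is locally bounded, has a semialgebraic graph, and satisfies (F2). Theorem 3.2 therefore remains true when $\partial f$ is replaced by a semialgebraic conservative field for $f$ in the sense of [17]. Such fields model automatic differentiation.

**Theorem 3.3** *Assume (H1) and (H2), and let $1<p<3$. Every infinite sequence satisfying (2) and the two-sided rule (5) converges to a stationary point.*

**Proof.** By (H2) and Theorem 3.2, $x_k$ converges to some $\bar x$. Let $G$ bound the $\|g_k\|$, and put
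$$r_k=\|x_k-\bar x\|,\qquad T_k=\sum_{j\ge k}\alpha_j,\qquad \ell_k=\sum_{j\ge k}\|s_j\|.$$

Suppose that $0\notin\partial f(\bar x)$. The map $\partial f$ is upper semicontinuous, with compact convex values. So there are a unit vector $e$ and $c>0$ with $\langle g_k,e\rangle\ge c$ for all large $k$. For such $k$,

$$cT_k\le\langle x_k-\bar x,e\rangle\le r_k,\qquad r_k\le\ell_k\le GT_k\le Gr_k/c. \tag{21}$$

The upper test in (5) gives $f_j-f_{j+1}\le\frac12\|s_j\|^p$. Hence $f_k-f(\bar x)\le\frac12\ell_k^p=o(\ell_k)$. By (F3), there are numbers $\epsilon_k\downarrow0$ such that
$$\langle g_j,x_j-\bar x\rangle\le\epsilon_k\ell_k\qquad(j\ge k).$$
Sum the identity $r_j^2-r_{j+1}^2=2\alpha_j\langle g_j,x_j-\bar x\rangle-\|s_j\|^2$ over $j\ge k$. Using (21), we get
$$r_k^2\le2\epsilon_k\ell_kT_k\le\frac{2G\epsilon_k}{c^2}\,r_k^2.$$
Thus $r_k=0$ for large $k$. This contradicts (21), because $T_k>0$. ∎

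Combining this with Lemma 2.1 gives the following.

**Corollary 3.1** *Assume that (H1) holds and that (H2) holds almost surely. Then, almost surely, Algorithm (TG) either stops at a point with zero gradient or generates a sequence that converges to a single stationary point.*

## 4. Convergence Rate

The same estimates bound the error in terms of the accumulated step size.

**Theorem 4.1** *Under the assumptions of Theorem 3.2, let $\bar x=\lim x_k$. There are $\nu\in(0,1)$ and $C>0$, which may depend on the sequence, such that for all $k$,*

$$\|x_k-\bar x\|\le C\big(f_k-f(\bar x)\big)^\nu,\qquad \big(f_k-f(\bar x)\big)^{1-\nu}\sum_{i=0}^k\alpha_i\le C. \tag{22}$$

**Proof.** The result is clear if $f_k=f(\bar x)$ for some $k$. Otherwise, use the notation from the proof of Theorem 3.2. Letting $l\to\infty$ in (20) gives the first inequality for large $k$.

For large $j$, (18) bounds the sum of the step sizes within $I_j$ by $Ct_j^{\nu-1}$. The step leaving $I_j$ has $\alpha_k=\|s_k\|/\|g_k\|\le Ct_j^{\nu-1}$, by (17) and Lemma 3.2. These bounds grow geometrically in $j$. So, for $k\in I_j$,
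$$\sum_{i\le k}\alpha_i\le Ct_j^{\nu-1}\le Cf_k^{\nu-1}.$$
Enlarging $C$ covers the finitely many remaining indices. ∎

In particular, if $\sum\alpha_i=\infty$, then $f_k-f(\bar x)=o\big(1/\sum_{i\le k}\alpha_i\big)$. We do not prove a lower bound on the step sizes, so (22) is not an iteration bound.

**Remark.** For $p=2$, rule (5) implies the modified Goldstein rule of [1]. The R-linear rate of [1, Theorem 4.1] therefore still holds under the smoothness and uniform convexity assumptions made there.

## 5. Examples

The first example adapts one of Asl and Overton [4]. It shows that, on nonsmooth functions, (3) can rule out every sequence that reaches a stationary point.

**Example 5.1** Fix $\sigma\in(0,1)$, and let $f(u,y)=a|u|+|y|$, where $a>0$ and $\sigma(a^2+1)\ge2$. Start with $y_0>a|u_0|>0$. Consider any sequence of points of differentiability that satisfies (2) and (3).

Suppose that $y_0,\dots,y_k>0$, and put $T=\sum_{j\le k}\alpha_j$. Then $y_{k+1}=y_0-T$, and
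$$2T\le f_0-f_{k+1}\le a|u_0|+T.$$
By induction, $y_k\ge y_0-a|u_0|>0$ for all $k$. So no Armijo, Goldstein or Wolfe search with this $\sigma$ can approach the only stationary point, the origin. Algorithm (TG) converges to it almost surely, by Corollary 3.1.

The second example shows that the convergent paths can have infinite length.

**Example 5.2** Apply Algorithm (TG) to $f(u,y)=|u|+y^2$. Almost surely, $y_0\ne0$, no $\alpha_k$ equals $\frac12$, and $y_k\to0$. Since $y_{k+1}=(1-2\alpha_k)y_k$, we must have $\sum\alpha_k=\infty$. As $\|s_k\|\ge\alpha_k$, the path has infinite length.

Finally, the range of exponents in Theorem 3.2 cannot be extended upward.

**Theorem 5.1** *Let*
$$f(u,v,y)=\max\{(2+y)|u|,\ (2-y)|v|,\ |y|-1\}.$$
*For every $\sigma>0$, there is a nonconvergent sequence satisfying (2) and (H2), such that $f$ is smooth near every iterate and*
$$f_k-f_{k+1}\ge\sigma\|s_k\|^3,\qquad\|s_k\|\le1.$$
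*In particular, this sequence satisfies (4) for every $p\ge3$.*

**Proof.** The function satisfies (H1), and the set $\{f\le\frac12\}$ is bounded. Put $c=64\sigma$, $\theta=e^{-82c}$ and $\epsilon=\theta/6$. Choose $F_0>0$ with $F_0^2\le\min\{1/24,\,1/(2c)\}$.

*One step.* Suppose that $|y|\le\frac34$, and put $a=2+y\in[1,3]$. Suppose that the first term $F=a|u|\in(0,F_0]$ is the unique maximum. Then
$$\nabla f=(a\operatorname{sign}u,\ 0,\ |u|).$$
After a step of size $\alpha\in[\,|u|/a,\ 3|u|/a\,]$, the first term becomes $(a-\alpha|u|)(\alpha a-|u|)$. This equals $0$ at the left endpoint and is at least $F$ at the right endpoint. So we can give the first term any prescribed value $F'\in(0,F)$. Such a step leaves $v$ unchanged, has length at most $4F\le1$, and lowers $y$ by an amount in $[F^2/27,\,3F^2]$.

*One phase.* Start from a point with

$$\tfrac12\le y\le\tfrac34,\qquad F_*:=(2+y)|u|\le F_0,\qquad 0<|v|\le\epsilon F_*. \tag{23}$$

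While $y>-\frac12$, take steps with $F'=F-cF^3$. These steps keep $y\ge-\frac58$. Hence the sum of $F^2$ over them is at most $27\cdot\frac{11}8<41$. Since $1-z\ge e^{-2z}$ on $[0,\frac12]$, the first term stays at least $\theta F_*$.

The second term stays at most $3|v|\le\theta F_*/2$, and the third is negative. So the first term remains the unique maximum. Each step lowers $f$ by $cF^3\ge\sigma\|s\|^3$, and lowers $y$ by at least $\theta^2F_*^2/27$. Thus $y\le-\frac12$ after finitely many steps.

Now take one more step, with $F'=\epsilon|v|$. The second term becomes the unique maximum, and $f$ falls by at least $F/2\ge cF^3\ge\sigma\|s\|^3$. At the new point,
$$-\tfrac34\le y\le-\tfrac12,\qquad (2-y)|v|\le F_0,\qquad 0<|u|\le\epsilon(2-y)|v|.$$
This is (23) after applying the symmetry $(u,v,y)\mapsto(v,u,-y)$ of $f$.

We can therefore repeat the phase indefinitely. Both $y_k\ge\frac12$ and $y_k\le-\frac12$ occur infinitely often, so the sequence does not converge. ∎

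The construction explains the exponent. At level $F$, each step has length of order $F$ and moves along the set of minimizers by order $F^2$. A test of order $p$ allows about $F^{1-p}$ such steps before the level is halved. The resulting displacement is of order $F^{3-p}$, which is summable over successive halvings exactly when $p<3$.

## 6. Conclusions

For locally Lipschitz semialgebraic functions, we have determined how far the acceptance test of [1] can be widened by raising its exponent. Among tests of order $p>1$, sufficient decrease alone forces bounded gradient sequences to converge exactly when $p<3$. With the matching upper test and a bounded level set, the limit is stationary. In this setting, a line search can remove the failure of the gradient method at kinks while keeping both the search direction and monotonicity.

Two questions remain open here. Theorem 5.1 concerns the one-sided test (4), and we do not know the critical exponent for the two-sided rule (5). We also have no bound on the number of iterations of Algorithm (TG) for nonsmooth functions.
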